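# STAR UNIMODALITY OF PLANAR DIRICHLET MEANS OF TOTAL MASS THREE, THE CIFARELLI–REGAZZINI IDENTITY AND A PROJECTIVE MEDIAN

Claude

*Autonomous unpublished manuscript*

Let $M$ be the mean of a Dirichlet process with shape $\theta H$ on $\mathbb R^d$, where $H$ has a finite logarithmic moment. If $\theta<d+1$, then $M$ need not be unimodal. We prove that in the plane, at the critical mass $\theta=3$, the law of $M$ is star unimodal for every such $H$, about a centerpoint of $H$. No symmetry or smoothness is assumed. The proof uses the Cifarelli–Regazzini identity to attach a holomorphic self-map of the disc to a critical point of the density. It follows that planar means are unimodal with Olshen–Savage index $\theta-1$ for all $\theta\ge3$, and that every strictly 1-stable law in the plane is star unimodal. If every line has $H$-mass less than $1/3$ and no third of the mass is cut off by empty wedges, then the mode at $\theta=3$ is unique and defines a projectively equivariant median. On the line, $M$ is unimodal for all $\theta\ge2$. For nonsymmetric $H$, star unimodality remains open in the plane when $\theta>3$ and in higher dimensions.

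**1. Introduction.** Fix $\theta>0$ and a probability measure $H$ on $\mathbb R^d$, and let $P$ be a Dirichlet process with shape $\theta H$ [Ferguson (1973)]. Write $T_q$ for a Gamma variable of shape $q$ and scale 1. Then $P=\mu/T_\theta$, where $\mu$ is a Gamma process whose total mass $T_\theta$ is independent of $P$. We assume throughout that

$$\int\log(1+|y|)\,H(dy)<\infty. \tag{1}$$

By Feigin and Tweedie (1989), this is exactly the condition under which the mean $M=\int y\,P(dy)$ exists. Any vector $(P(g_1),\dots,P(g_d))$ of linear functionals has this form after $H$ is replaced by its image.

The basic tool for the law of $M$ is the identity of Cifarelli and Regazzini (1990),

$$E\big[P(h)^{-\theta}\big]=\exp\Big(-\theta\int\log h\,dH\Big). \tag{2}$$

It holds for complex $h$ whose real part is bounded below by a positive constant and for which $\log|h|$ is integrable. The choice $h(y)=1-i\langle\xi,y\rangle$ gives the characteristic function of $T_\theta M$, which determines the law of $M$.

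Lijoi and Regazzini (2004) and James (2005) extended (2) to transforms of order $q\ne\theta$. James identified these with Laplace transforms of the Beta-Gamma functionals $T_qP(g)$, treated several functionals jointly, and asked which $H$ produce a prescribed Beta law. Gaffi, Lijoi and Prünster (2025) pursue this inverse problem, and Dolera and Favaro (2026) study the joint law of the mean and variance. The resulting density formulas are oscillatory integrals, and they reveal little about shape. A basic question is therefore how large $\theta$ must be before no choice of $H$ can give $M$ more than one peak.

If $H$ is uniform on the vertices of a simplex, then $M$ has a density proportional to $\prod x_i^{\theta/(d+1)-1}$ in barycentric coordinates. So $\theta\ge d+1$ is necessary. If $\theta H$ consists of atoms of integer mass, then $M$ is log-concave [Curry and Schoenberg (1966), Choudhuri (1998)], but this fails for general $H$. The vector $T_\theta M$ is self-decomposable. Such laws are unimodal on the line [Yamazato (1978)], and in $\mathbb R^d$ when they are symmetric [Wolfe (1978)]. Neither theorem applies to $M$ itself, and neither treats nonsymmetric laws in the plane.

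1.1. *Preliminaries and outline.* Following Olshen and Savage (1970), call $X$ *unimodal about $x$ with index $a$* if $X-x$ has the law of $U^{1/a}W$, where $U$ is uniform on $(0,1)$ and independent of $W$. A smaller index is a stronger property. Index $d$ is called *star unimodality*. For a continuous density it means that the density is nonincreasing along every ray from $x$, and for $d=1$ it is ordinary unimodality. The property is preserved by mixtures with a common $x$, and by weak convergence of the laws together with convergence of the points $x$ [Dharmadhikari and Joag-Dev (1988)].

A *centerpoint* of a planar $H$ is a point such that every closed half-plane containing it has mass at least $1/3$.

Our main result, Theorem 2.1, states that for $d=2$ and $\theta=3$ the mean is star unimodal about a centerpoint, for every $H$ satisfying (1). Three propositions lead to it.

- The first uses (2) to show that, up to a positive factor, the gradient of the density at $x$ depends only on the directions in which the mass of $H$ is seen from $x$.
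- The second shows that, when this gradient vanishes, a boundary value problem in the disc has a solution of modulus less than 1.
- The third uses that solution, together with an extremal problem, to control the gradient at other points.

Theorem 2.2 treats the line for all $\theta\ge2$. That case is much easier and rests on a known theorem in geometric function theory. Section 2.1 gives conditions under which the planar mode is unique.

Two standard facts will be used. First, if $\theta H=\kappa_1+\dots+\kappa_j$, then

$$M\overset{d}{=}D_1M_1+\dots+D_jM_j. \tag{3}$$

Here $M_i$ is the mean for the shape $\kappa_i$, the vector $(D_i)$ is Dirichlet with the total masses of the $\kappa_i$ as parameters, and $(D_i),M_1,\dots,M_j$ are independent.

Second, let $C$ be an independent vector with characteristic function $e^{-|\xi|}$, let $Y$ have law $H$, and let $H_\varepsilon$ be the law of $Y+\varepsilon C$. Convex combinations of independent copies of $C$ have the law of $C$. Hence $M+\varepsilon C$ is distributed as the mean for the shape $\theta H_\varepsilon$ [compare Yamato (1984)]. We denote its density by $f_\varepsilon$. This density is smooth and vanishes at infinity.

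For the Hardy spaces $\mathcal H^p$ of the unit disc $\mathbb D$ and for conjugate functions, see Garnett (1981).

**2. Dirichlet means, the Cifarelli–Regazzini identity and star unimodality.** Until Theorem 2.1 has been proved, $d=2$ and $\theta=3$.

An *angular measure* is a measure $\sigma$ of total mass 3 on $\mathbb R/2\pi\mathbb Z$. Let $S$ be a right-continuous nondecreasing function with $dS=\sigma$, so that $S(\psi+2\pi)=S(\psi)+3$. Put

$$A(\psi)=S(\psi),\qquad B(\psi)=S(\psi+\pi),\qquad m=B-A,\qquad \chi=\pi(A+B),$$

$$w(\psi)=\exp\Big(-\int\log|\sin(\tau-\psi)|\,\sigma(d\tau)\Big),\qquad n(\psi)=(-\sin\psi,\cos\psi),$$

and

$$V(\sigma)=(V_1(\sigma),V_2(\sigma))=\int_0^\pi n\,w\cos(\pi m)\,d\psi .$$

Since $m(\psi)+m(\psi+\pi)=3$, the function $w\cos\pi m$ changes sign under $\psi\mapsto\psi+\pi$. Tildes, primes and subscripts on $\sigma$ carry over to all these objects. A dot denotes differentiation in $\psi$.

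We call $\sigma$ *tame* if $\sigma(\{\tau,\tau+\pi\})<1$ for every $\tau$. We call it *gapped* if there is a real $s$ such that, for almost every $\psi$, one of $A(\psi)$ and $B(\psi)$ lies in $s+\mathbb Z$. A measure with a positive density is tame and not gapped. If $H(\{x\})=0$, let $\sigma_x(H)$ be three times the law of the direction of $Y-x$.

PROPOSITION 2.1. (i) *If $\sigma$ is tame, then $w$ is integrable. If moreover $\sigma_k\to\sigma$ weakly, then $w_k\cos\pi m_k\to w\cos\pi m$ in $L^1$, and so $V(\sigma_k)\to V(\sigma)$.*

(ii) *If $\sigma$ is tame, there is a zero-free $N\in\mathcal H^1$ such that*

$$e^{3i\psi}N(e^{2i\psi})=w(\psi)e^{i\chi(\psi)}\quad\text{a.e.} \tag{4}$$

(iii) *For all $x$ and all $\varepsilon>0$,*

$$\nabla f_\varepsilon(x)=\frac1{\pi^2}\exp\Big(-3\int\log|y-x|\,H_\varepsilon(dy)\Big)\,V(\sigma_x(H_\varepsilon)). \tag{5}$$

PROOF. (i) There are $b<1$ and $\eta>0$ such that, for large $k$, every set $\{\tau:|\sin(\tau-\psi_0)|<2\eta\}$ has $\sigma_k$-mass at most $b$. Fix $1<p<1/b$. For $|\sin(\psi-\psi_0)|<\eta$, Jensen's inequality gives

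$$w_k(\psi)^p\le\eta^{-3p}\int|\sin(\tau-\psi)|^{-pb}\,\nu(d\tau),$$

where $\nu$ is a probability measure depending only on $k$ and $\psi_0$. So the $w_k$ are bounded in $L^p$, and likewise $w\in L^p$. Also $\log w_k\to\log w$ in $L^1$, and $m_k\to m$ a.e. Uniform integrability gives the claim.

(ii) Take $N(z)=c\exp(-\int\log(1-ze^{-2i\tau})\,\sigma(d\tau))$ with $|c|=8$. Its boundary modulus is $w$. The argument of $1-e^{2it}$ is $\pi$-periodic and equals $t-\pi/2$ on $(0,\pi)$. Hence the argument of $N(e^{2i\psi})$ has differential $-3\,d\psi+\pi(dA+dB)$, and a suitable argument of $c$ gives (4). Since $\log N\in\mathcal H^2$ and $w\in L^1$, we have $N\in\mathcal H^1$.

(iii) Fourier inversion in polar coordinates gives

$$\nabla f_\varepsilon(x)=\frac{-i}{2\pi^2}\int_0^{2\pi}n\;E\big(\varepsilon-i\langle n,M-x\rangle\big)^{-3}\,d\psi .$$

The order of this transform equals the total mass, so (2) applies. For real $t$ and a standard Cauchy variable $C_1$,

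$$\log|\varepsilon-it|=E\log|t+\varepsilon C_1|,\qquad -\arg(\varepsilon-it)=\pi\Pr(t+\varepsilon C_1>0)-\frac\pi2 .$$

The expectation in the integrand is therefore $\exp(-3\int\log|y-x|\,H_\varepsilon(dy))\,w\,e^{i\pi(m-3/2)}$, with $w$ and $m$ taken from $\sigma_x(H_\varepsilon)$. Since $e^{-3\pi i/2}=i$, taking real parts gives (5). □

Now put

$$\alpha(\psi)=e^{-2\pi iA(\psi)},\qquad\beta(\psi)=e^{-2\pi iB(\psi)}.$$

These are the points at which the line $\{z:\operatorname{Re}(e^{i\chi}z)=\cos\pi m\}$ meets the unit circle. Both move clockwise. The next result sets this against the counterclockwise turning of a holomorphic function at a point of maximum modulus, the observation behind the lemma of Jack (1971). In formulas on the boundary, $\zeta$ stands for $\zeta(e^{2i\psi})$.

PROPOSITION 2.2. *Let $\sigma$ be tame and not gapped, and let $V(\sigma)=0$. Then there is a holomorphic map $\zeta:\mathbb D\to\mathbb D$, and the following statements hold.*

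(i) *$1\le m\le2$ a.e.*

(ii) *$\zeta=\lambda\alpha+(1-\lambda)\beta$ a.e., for a function $\lambda$ with values in $[0,1]$.*

(iii) *There is no interval on which $\zeta=\alpha$ a.e., and none on which $\zeta=\beta$ a.e.*

PROOF. The function $w\cos\pi m$ has only odd frequencies. Its Poisson integral is therefore $\operatorname{Re}(zG(z^2))$ with $G$ holomorphic in $\mathbb D$. The condition $V(\sigma)=0$ says that $G(0)=0$. Hence $\zeta(z)=G(z)/(zN(z))$ is holomorphic in $\mathbb D$, and (4) gives

$$\operatorname{Re}(e^{i\chi}\zeta)=\cos\pi m\quad\text{a.e.} \tag{6}$$

To bound $\zeta$, convolve $S$ with the Poisson kernel of radius $r<1$. The resulting $\sigma_r$ has a positive real-analytic density, and $N_r(z)=N(r^2z)$. Define $G_r$ and $\zeta_r$ as above. Then $\zeta_r$ is holomorphic near the closed disc except for a possible pole at 0, and it satisfies (6) for $\sigma_r$. By Proposition 2.1(i), $\zeta_r\to\zeta$ locally uniformly in $\mathbb D\setminus\{0\}$ as $r\to1$.

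Fix $0<\rho<1$. We claim that if the maximum of $|\zeta_r|$ on $\rho\le|z|\le1$ is attained on the unit circle, then it is less than 1. At such a point $\dot\zeta_r=ik\zeta_r$ with $k\ge0$. Write $e^{i\chi_r}\zeta_r=\cos\pi m_r+iu$ on the circle, so that $|\zeta_r|^2=\cos^2\pi m_r+u^2$. Differentiation at the point gives

$$(\dot\chi_r+k)\,u=\pi\dot m_r\sin\pi m_r,\qquad \dot u=(\dot\chi_r+k)\cos\pi m_r .$$

Since $\dot A_r$ and $\dot B_r$ are positive, $\pi|\dot m_r|<\dot\chi_r$. If $\sin\pi m_r\ne0$, the first equation gives $|u|<|\sin\pi m_r|$, so $|\zeta_r|<1$. If $\sin\pi m_r=0$, then $u=0$ and the maximum equals 1. In that case $|u|\le|\sin\pi m_r|$ nearby, so $|\dot u|\le\pi|\dot m_r|<\dot\chi_r$ at the point. This contradicts the second equation, and the claim follows.

The maximum principle now bounds $|\zeta_r|$ on the annulus by the larger of 1 and $\max_{|z|=\rho}|\zeta_r|$. Letting $r\to1$ and then $\rho\to0$ gives $|\zeta|\le\max(1,|\zeta(0)|)$. So either $|\zeta|<1$ in $\mathbb D$, or $\zeta$ is a constant $\zeta_0$ with $|\zeta_0|\ge1$.

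If $|\zeta_0|=1$, then (6) shows that $\zeta_0\in\{\alpha,\beta\}$ a.e., so $\sigma$ is gapped. If $|\zeta_0|>1$, the lines through $\zeta_0$ define an orientation-reversing involution of the circle, and it sends $\alpha$ to $\beta$. Thus $B-j(A)$ is integer valued for a continuous, strictly decreasing $j$ with $j(s+1)=j(s)-1$. This nondecreasing function gains 6 over a full turn, and it increases at every point of increase of $A$ or $B$. So $\sigma$ is carried by at most three antipodal pairs, and it is not tame. Both cases are excluded, and therefore $|\zeta|<1$ in $\mathbb D$. Together with (6), this proves (ii).

For $r$ near 1 we now have $|\zeta_r|<1$ on $|z|=\rho$, and hence, by the claim, on the unit circle. So $m_r$ takes no integer value. It is continuous and $m_r(\psi)+m_r(\psi+\pi)=3$, so $1<m_r<2$. Letting $r\to1$ proves (i).

Finally, suppose that $\zeta=\beta$ a.e. on an interval, and choose a continuity point of $B$ in it. Near the corresponding boundary point, $\log\zeta$ is bounded and holomorphic, and its real part is negative with boundary values 0. It extends across the circle by reflection. By Hopf's lemma, its imaginary part increases strictly along the circle. But this imaginary part is $-2\pi B$ plus a constant, which is a contradiction. The argument for $\alpha$ is the same. □

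The map $\zeta$ lets us compare $\sigma$ with any tame $\tilde\sigma$. Put

$$\delta_1=A-\tilde A,\qquad\delta_2=\tilde B-B,\qquad D=\cos\pi\tilde m-\operatorname{Re}(e^{i\tilde\chi}\zeta).$$

Since $\tilde N\zeta\in\mathcal H^1$, the function $\tilde w\operatorname{Re}(e^{i\tilde\chi}\zeta)$ has only odd frequencies of modulus at least 3. Therefore

$$V(\tilde\sigma)=\int_0^\pi n\,\tilde w\,D\,d\psi . \tag{7}$$

For real $s$ we have $\cos\pi\tilde m-\cos(\tilde\chi-2\pi s)=-2\sin\pi(s-\tilde A)\sin\pi(\tilde B-s)$. Taking $s=A$ and $s=B$ gives

$$D=2\lambda\sin(\pi\delta_1)\sin\pi(m-1+\delta_2)+2(1-\lambda)\sin(\pi\delta_2)\sin\pi(m-1+\delta_1). \tag{8}$$

Suppose that $1\le m\le2$ and $\delta_1,\delta_2\ge0$. Then (8) is nonnegative for every $\lambda\in[0,1]$ in each of two cases:

- (a) $m+\delta_1\le2$ and $m+\delta_2\le2$;
- (b) $\delta_1\delta_2=0$ and $\delta_1,\delta_2\le1$.

Far from the mode, both conditions can fail. The next proposition gets around this by replacing $\sigma$ with an extremal zero of $V$.

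PROPOSITION 2.3. *Let $\sigma$ and $\sigma'$ have densities bounded away from $0$ and $\infty$. Suppose that $A(0)=A'(0)=0$, that $A(\pi)=A'(\pi)=a$, and that $A'\le A$ and $B'\ge B$ on $[0,\pi]$. If $V(\sigma)=0$, then either $V_1(\sigma')\le0$, or*

$$A'(\psi)\le a-1\quad\text{and}\quad B'(\psi)\ge a+1\quad\text{for some }\psi\in(0,\pi). \tag{9}$$

PROOF. By Proposition 2.2(i), $a=m(0)$ lies in $[1,2]$.

*Step 1: an extremal problem.* For large $L$, let $\mathcal C$ be the set of angular measures $\tilde\sigma$ with densities between $1/L$ and $L$ such that

$$\tilde A(0)=0,\qquad\tilde A(\pi)=a,\qquad \tilde A\ge A'\ \text{ and }\ \tilde B\le B'\ \text{ on }[0,\pi].$$

This set is convex, is compact under uniform convergence of $(\tilde A,\tilde B)$, and contains $\sigma$ and $\sigma'$. On $\mathcal C$ the function $\tilde w$ depends continuously on $\tilde\sigma$ in the uniform norm. Define

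$$J(\tilde\sigma)=\frac1{\tilde w(0)}\int_0^\pi\tilde w\,(\cos\pi\tilde m-\cos\tilde\chi)\,\frac{d\psi}{\sin\psi}.$$

The bracket equals $2\sin(\pi\tilde A)\sin(\pi\tilde B)$, which is $O(\sin\psi)$ uniformly on $\mathcal C$. So $J$ and $V$ are continuous. We replace $\sigma$ by a minimizer of $J$ on $\mathcal C\cap\{V=0\}$, and we let $\zeta$ be its map from Proposition 2.2.

By Privalov's theorem on conjugate functions, $\zeta$ and every $\tilde N$ are Hölder continuous on the closed disc. The function $F(z)=z^3\tilde N(z^2)(\zeta(z^2)-1)$ is odd, and $\operatorname{Re}F(1)=0$ by (6). The conjugate function formula gives

$$\int_0^\pi\operatorname{Re}F(e^{i\psi})\frac{d\psi}{\sin\psi}=-\pi\operatorname{Im}F(1)=-\pi\tilde w(0)\operatorname{Im}\big[e^{i\pi a}(\zeta(1)-1)\big].$$

Now $\tilde w(\cos\pi\tilde m-\cos\tilde\chi)=\tilde wD+\operatorname{Re}F$, and $D=0$ when $\tilde\sigma=\sigma$. Hence

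$$J(\tilde\sigma)-J(\sigma)=\frac1{\tilde w(0)}\int_0^\pi\tilde w\,D\,\frac{d\psi}{\sin\psi},\qquad\tilde\sigma\in\mathcal C. \tag{10}$$

*Step 2: the shape of the minimizer.* The linear part of (8) in $(\delta_1,\delta_2)$ is

$$D_0=\pi\big(|\zeta-\beta|\,\delta_1+|\zeta-\alpha|\,\delta_2\big).$$

Define an affine map from $\mathcal C$ to $\mathbb R\times\mathbb R^2$ by

$$\Lambda(\tilde\sigma)=\Big(\int_0^\pi\frac{wD_0}{\sin\psi}\,d\psi,\ \int_0^\pi n\,wD_0\,d\psi\Big).$$

For $\sigma_t=\sigma+t(\tilde\sigma-\sigma)$, formulas (7), (8) and (10) give

$$\big(w_t(0)[J(\sigma_t)-J(\sigma)],\,V(\sigma_t)\big)=t\Lambda(\tilde\sigma)+o(t),$$

uniformly in $\tilde\sigma\in\mathcal C$.

We apply the usual multiplier argument [see Halkin (1974)]. Suppose that a point $(-e,0)$ with $e>0$ were interior to $\Lambda(\mathcal C)$. Choose $\tilde\sigma(v)$, affine in $v$, with $\Lambda(\tilde\sigma(v))=(-e,v)$ for $v$ in a small disc. For small $t$, the map $v\mapsto V(\sigma_t)/t$ is continuous and uniformly close to the identity. By Brouwer's theorem it has a zero, and at that zero $J(\sigma_t)<J(\sigma)$. This contradicts minimality.

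By separation there is therefore a nonzero $(\gamma_0,\gamma_1,\gamma_2)$ with $\gamma_0\ge0$ such that

$$\int_0^\pi k\,w\,D_0\,d\psi\ge0\ \text{ for all }\tilde\sigma\in\mathcal C,\qquad k=\frac{\gamma_0}{\sin\psi}+\gamma_1\sin\psi+\gamma_2\cos\psi . \tag{11}$$

The function $k/\sin\psi$ is a nonzero convex polynomial in $\cot\psi$ of degree at most 2. So there are $0\le p\le q\le\pi$ such that $k<0$ on $(p,q)$ and $k>0$ a.e. elsewhere.

By Proposition 2.2(iii), neither $|\zeta-\alpha|$ nor $|\zeta-\beta|$ vanishes on an interval. Hence (11) forbids raising $A$ or lowering $B$ within $(0,p)$ or $(q,\pi)$. It also forbids lowering $A$ or raising $B$ within $(p,q)$. On each of the three intervals, $A$ and $B$ are thus the extreme admissible functions with their given end values. On $[0,p]$,

$$A=\min\Big(L\psi,\,A(p)-\frac{p-\psi}L\Big),\qquad B=\max\Big(a+\frac\psi L,\,B(p)-L(p-\psi)\Big).$$

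On $[p,q]$,

$$A=\max\Big(A',\,A(p)+\frac{\psi-p}L,\,A(q)-L(q-\psi)\Big),$$

$$B=\min\Big(B',\,B(p)+L(\psi-p),\,B(q)-\frac{q-\psi}L\Big).$$

On $[q,\pi]$,

$$A=\min\Big(A(q)+L(\psi-q),\,a-\frac{\pi-\psi}L\Big),\qquad B=\max\Big(B(q)+\frac{\psi-q}L,\,3-L(\pi-\psi)\Big).$$

*Step 3: the limit.* Let $L\to\infty$ along a sequence on which $p$, $q$, $A(p)$ and $B(q)$ converge. Call the limits $p$, $q$, $c$ and $r$. The minimizers converge a.e. to

$$(A,B)=\begin{cases}(c,\ a)&\text{on }(0,p),\\ (\max(A',c),\ \min(B',r))&\text{on }(p,q),\\ (a,\ r)&\text{on }(q,\pi),\end{cases}$$

and $1\le B-A\le2$ there. Before passing to the limit, apply $m\ge1$ at the points $\min(p,3/L)$ and $\max(q,\pi-3/L)$, using $B\le B'$ and $A\ge A'$. This gives

$$A'(p)\le c\le a-1,\qquad a+1\le r\le B'(q).$$

Assume that (9) fails. Its two inequalities cannot both hold at $0$ or at $\pi$ either. Then $p<q$, $B'(p)<a+1$ and $A'(q)>a-1$. Letting $\psi\downarrow p$ and $\psi\uparrow q$ in $B-A\le2$ gives

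$$B'(p)-c\le2,\qquad r-A'(q)\le2.$$

We compare the limit with $\tilde\sigma=\sigma'$.

- On $(0,p)$ we have $m+\delta_1=a-A'\le2$ and $m+\delta_2=B'-c\le2$. This is case (a).
- On $(q,\pi)$ we have $m+\delta_1=r-A'\le2$ and $m+\delta_2=B'-a\le2$. This is again case (a).
- On $(p,q)$ we have $\delta_1=(c-A')_+\le1$ and $\delta_2=(B'-r)_+\le1$. They are not both positive, because (9) fails. This is case (b).

So the functions $D$ that compare the minimizers with $\sigma'$ have a nonnegative lower limit a.e. They are bounded by 2. By (7), $V_1(\sigma')=-\int_0^\pi w'D\sin\psi\,d\psi$ for every $L$, and Fatou's lemma gives $V_1(\sigma')\le0$. □

We can now prove the main result.

THEOREM 2.1. *Let $H$ be a probability measure on $\mathbb R^2$ satisfying (1), and let $M$ be the mean of a Dirichlet process with shape $3H$. Then $M$ is star unimodal about some centerpoint of $H$.*

PROOF. Suppose first that $H$ is the Cauchy smoothing of a measure with bounded support. The density of $H$ is then comparable to $(1+|y|)^{-3}$, so every $\sigma_x(H)$ has a density bounded away from $0$ and $\infty$. Let $x$ maximize the density $f$ of $M$. By (5), $V(\sigma_x(H))=0$. By Proposition 2.2(i), $x$ is a centerpoint.

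Take $y\ne x$. After a rotation, $y=x+te_1$ with $t>0$, and we must show that $\partial_1f(y)\le0$. Let $\sigma=\sigma_x(H)$ and $\sigma'=\sigma_y(H)$, with $S(0)=S'(0)=0$. For $0<\psi<\pi$, moving the apex from $x$ to $y$ shrinks the wedge with directions $[0,\psi]$ and enlarges the wedge with directions $[0,\pi+\psi]$. So Proposition 2.3 applies. In its first alternative we are done by (5).

Suppose instead that (9) holds. At any point $y'=y+t'e_1$ with $t'>0$, the two inequalities become strict. Thus $3H$ gives mass greater than 1 to each of the open wedges with apex $y'$ and directions $(\psi,\pi)$ and $(\pi,\pi+\psi)$. Choose compact convex subsets $K_1$ and $K_2$ of these wedges, each of mass at least 1. Write $3H=\kappa_1+\kappa_2+\kappa_3$, where each term has mass 1 and $\kappa_j$ is carried by $K_j$ for $j=1,2$.

By (3), $M$ is a mixture of uniform laws on triangles with one vertex in $K_1$ and one in $K_2$. There is a small square $Q$ centered at $y'$ such that every segment from $K_1$ to $K_2$ crosses every horizontal line through $Q$, and does so to the left of $Q$. Within $Q$, the indicator of each triangle is therefore nonincreasing in the first coordinate. Degenerate triangles are covered by taking weak limits. Hence $\partial_1f(y')\le0$, and letting $t'\downarrow0$ completes the smooth case.

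For general $H$, let $H^{(k)}$ be the law of $Y1_{\{|Y|\le k\}}+C/k$. The corresponding means converge in law to $M$. Each is star unimodal about a centerpoint $x_k$ of $H^{(k)}$. By tightness the $x_k$ are bounded, and by the portmanteau theorem every limit point is a centerpoint of $H$. Star unimodality passes to the limit. □

James (2005, Theorem 2.2) writes a Gamma process in terms of an exponential atom placed at a random point. The first corollary shows that, for planar functionals with $\theta\ge3$, an exponential term at a nonrandom point can be split off.

COROLLARY 2.1. *Let $H$ be as in Theorem 2.1, let $x$ be the point found there, and let $\theta\ge3$. Then the mean $M$ for the shape $\theta H$ is unimodal about $x$ with index $\theta-1$. Equivalently,*

$$T_\theta M\overset d=T_{\theta-1}W+T_1x$$

*for some random vector $W$, the variables on each side being independent.*

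PROOF. Split $\theta H$ into $3H$ and $(\theta-3)H$. Since $T_3U^{1/2}\overset d=T_2$, Theorem 2.1 gives

$$T_\theta(M-x)\overset d=T_2W_1+T_{\theta-3}W_2 .$$

By the Beta-Gamma algebra, the right-hand side has the form $T_{\theta-1}(W-x)$. Now use $(T_{\theta-1},T_1)\overset d=T_\theta\,(U^{1/(\theta-1)},\,1-U^{1/(\theta-1)})$, together with the fact that the law of $T_\theta X$ determines that of $X$. □

COROLLARY 2.2. *Every strictly 1-stable law on $\mathbb R^2$, symmetric or not, is star unimodal.*

PROOF. Convex combinations of independent vectors with such a law $H$ again have law $H$. So $M$ has law $H$ for every $\theta$ [Yamato (1984), Letac and Piccioni (2018)]. Take $\theta=3$. □

We turn to the line, where the order of the transform can be lowered. A function $F(z)=z+\cdots$ holomorphic in $\mathbb D$ is *starlike of order $b$* if $F(z)/z\ne0$ and $\operatorname{Re}(zF'/F)>b$ in $\mathbb D$. Write $*$ for the Hadamard product. The inclusion theorem for prestarlike functions [Suffridge (1976), Ruscheweyh (1977)] says the following:

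> If $F*z(1-z)^{-\theta}$ is starlike of order $1-\theta/2$, then $F*z(1-z)^{-q}$ is starlike of order $1-q/2$ for every $0<q\le\theta$.

Mergny (2026) used prestarlike functions to prove that Dirichlet means are closed under independent sums. Lowering the order also appears as a projection in Benaych-Georges, Cuenca and Gorin (2022). What we add is the consequence for shape.

THEOREM 2.2. *Let $d=1$, let $H$ satisfy (1), and let $\theta\ge2$. Then $M$ is unimodal. Moreover, for every $\varepsilon>0$ and every integer $k$ with $1\le k\le\theta-1$, the derivative $f_\varepsilon^{(k)}$ has exactly $k$ zeros.*

PROOF. Put $q=k+1$, and let $G_q(z)=E(z-M)^{-q}$ for $\operatorname{Im}z>0$.

Suppose first that $H$ is carried by $[-K,K]$. For $\rho>0$ let $R^2=\rho^2+K^2$ and $X=(M+i\rho)/R$. By (2), and because $\operatorname{Re}(u/(1-u))>-1/2$ on $\mathbb D$, the function $t\,E(1-tX)^{-\theta}$ is starlike of order $1-\theta/2$. Hence $t\,E(1-tX)^{-q}$ is starlike of order $1-q/2$. With $t=R/(z+i\rho)$, this says that $G_q(z)\ne0$ and

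$$\operatorname{Re}\Big[(z+i\rho)\frac{G_{q+1}(z)}{G_q(z)}\Big]>\frac12\qquad\text{when }|z+i\rho|>R.$$

Dividing by $\rho$ and letting $\rho\to\infty$, we find that $G_q\neq0$ and $\operatorname{Im}(G_{q+1}/G_q)\le0$ in the upper half-plane. Truncation and Hurwitz's theorem extend both facts to all $H$.

Along the imaginary axis, $z^qG_q(z)\to1$ and $z^{q+1}G_{q+1}(z)\to1$. So $G_{q+1}/G_q=\int(z-y)^{-1}\nu(dy)$ for a probability measure $\nu$. Since $G_q'=-qG_{q+1}$,

$$\arg G_q(z)=-q\int\arg(z-y)\,\nu(dy).$$

Along $z=x+i\varepsilon$, this increases strictly from $-q\pi$ to 0. Thus $\operatorname{Im}G_q(x+i\varepsilon)$, which is a nonzero multiple of $f_\varepsilon^{(k)}(x)$, has exactly $k$ zeros. For $k=1$ this makes $f_\varepsilon$ unimodal, and we let $\varepsilon\downarrow0$. □

REMARK 2.1. After $n$ observations, the posterior is a Dirichlet process of total mass $\theta+n$. So once $n\ge2$, the posterior law of a real linear functional is unimodal, whatever the prior and the data. For the inverse problem, Theorem 2.2 shows that no multimodal law on the line can be prescribed when $\theta\ge2$.

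The following elementary proposition shows that the thresholds are exact. It also settles the symmetric case in every dimension.

PROPOSITION 2.4. (i) *If $\theta<d+1$, there is an $H$ on $\mathbb R^d$ for which $M$ is not star unimodal about any point. In particular, Corollary 2.1 fails for $1<\theta<3$.*

(ii) *If $\theta\ge d+1$, and $H$ satisfies (1) and is symmetric about 0, then $M$ is star unimodal about 0.*

PROOF. (i) The simplex density of Section 1 has a strict local minimum at the barycenter. It therefore increases somewhere along any ray through that point.

(ii) Let $Z$ have density proportional to $(1-|z|^2)^{(\theta-d-1)/2}$ on the unit ball. It is star unimodal about 0. Its one-dimensional marginals are $\mathrm{Beta}(\theta/2,\theta/2)$ laws on $[-1,1]$, so (2) gives

$$E(1-i\langle\xi,Z\rangle)^{-\theta}=(1+|\xi|^2)^{-\theta/2}.$$

Let $\Sigma=\int yy^{\mathsf T}P^*(dy)$, where $P^*$ is an independent Dirichlet process with shape $\theta H/2$. Two more applications of (2), and the symmetry of $H$, give

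$$E(1-i\langle\xi,\Sigma^{1/2}Z\rangle)^{-\theta}=\exp\Big(-\frac\theta2\int\log(1+\langle\xi,y\rangle^2)\,H(dy)\Big)=E(1-i\langle\xi,M\rangle)^{-\theta}.$$

Hence $M\overset d=\Sigma^{1/2}Z$, which is star unimodal about 0. □

2.1. *A projectively equivariant median.* When $d=1$ and $q=\theta=2$, the measure $\nu$ in the proof of Theorem 2.2 is $H$ itself. The mode of $f_\varepsilon$ is then the median of $H_\varepsilon$. This suggests regarding the planar mode at $\theta=3$ as a median.

On the line, the median fails to be unique when an empty interval splits the mass in halves. In the plane, we say that $H$ *splits* if some wedge has mass exactly $1/3$ and each of its two sides lies in an $H$-null open wedge with the same apex.

THEOREM 2.3. *Let $d=2$ and $\theta=3$. Suppose that $H$ satisfies (1), gives mass less than $1/3$ to every line, and does not split. Then the following statements hold.*

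(i) *$M$ has a continuous density $f$, which attains its maximum at a single point $c(H)$.*

(ii) *$c(H)$ is a centerpoint of $H$, and $f$ is nonincreasing along every ray from it.*

(iii) *Let $\Pi$ be an invertible projective map whose denominator is positive on a compact convex set carrying $H$. Then the mean for the image measure $\Pi_*H$ has the unique mode $\Pi(c(H))$.*

PROOF. Fourier inversion expresses $f_\varepsilon$ through the transform of order 2. Using $u^{-2}=2\int_0^\infty(s+u)^{-3}ds$ and then (2), we obtain

$$f_\varepsilon(x)=\frac1{2\pi^2}\int_0^{2\pi}\!\!\int_\varepsilon^\infty\exp\Big(-3\int\log\big(s-i\langle n,y-x\rangle\big)H(dy)\Big)ds\,d\psi .$$

By tightness and the hypothesis on lines, there are $\eta>0$ and $b<1$ such that every strip of half-width $\eta$ has $3H$-mass at most $b$. For $s<\eta$, the integrand then has modulus at most $\eta^{b-3}s^{-b}$. So $f_\varepsilon$ converges uniformly as $\varepsilon\downarrow0$, and the limit is a continuous density $f$ of $M$.

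By Theorem 2.1, the set of maximizers of $f$ is star-shaped about a centerpoint. If it had more than one point, it would contain a segment, and hence two distinct points that are not atoms of $H$. We show that this is impossible.

Let $x$ be a maximizer that is not an atom. Then $\sigma_x(H)$ is tame, and $\sigma_{x'}(H_\varepsilon)\to\sigma_x(H)$ as $(x',\varepsilon)\to(x,0)$. Suppose that $v=V(\sigma_x(H))\ne0$. By Proposition 2.1, $\langle\nabla f_\varepsilon,v\rangle$ would be bounded below by a positive constant near $x$ for all small $\varepsilon$. Then $x$ would not be a maximizer. Hence $V(\sigma_x(H))=0$.

Next suppose that $\sigma_x(H)$ is gapped. The set $\{S\in s+\mathbb Z\}$ consists of at most three arcs with null interiors. Together with their antipodes, these arcs cover the circle up to a set of length zero. If two of them have positive length, then $H$ splits. Otherwise one of them has length at least $\pi$. Then $H$ is carried by a half-plane with $x$ on its boundary, and $f(x)=0$. Neither case can occur, so Proposition 2.2 applies at $x$.

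Now let $x$ and $y=x+te_1$, with $t>0$, be two such maximizers. Use (7) and (8) with $\sigma=\sigma_x(H)$ and $\tilde\sigma=\sigma_y(H)$, taking $S(\psi)$ and $\tilde S(\psi)$ to be the masses of $[0,\psi]$. As before, $\delta_1,\delta_2\ge0$ on $(0,\pi)$. Also $m+\delta_1+\delta_2=\tilde m\le2$, so $D\ge0$ by case (a). Since $V_1(\tilde\sigma)=0$, it follows that $D=0$ a.e.

Because $H$ has mass off the line through $x$ and $y$, one of the $\delta_j$ is not a.e. zero. Say it is $\delta_1$. By right-continuity, $\delta_1>0$ on an interval. There the first term of (8) vanishes only if $\lambda=0$ or $m=1$, and in both cases $\zeta=\beta$. This contradicts Proposition 2.2(iii). The case of $\delta_2$ is the same, with $\alpha$ in place of $\beta$. This proves (i) and (ii).

For (iii), let $\ell$ be the affine denominator of $\Pi$, and reweight the law of $M$ by $\ell(M)^{-3}$. Apply (2) to $h=\ell\,(1-i\langle\xi,\Pi\rangle)$ and to $h=\ell$, and divide. The result shows that, under the new law, $\Pi(M)$ is distributed as the mean for the shape $3\Pi_*H$. This is the Euler transformation for Dirichlet averages [Carlson (1977)]. The Jacobian of $\Pi$ is a constant multiple of $\ell^{-3}$, which cancels the weight. So the new density at $\Pi(x)$ is a constant multiple of $f(x)$. □

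REMARK 2.2. The hypotheses of Theorem 2.3 hold if $H$ satisfies (1) and has a density that is positive on an open convex set and zero elsewhere. They also hold for the empirical measure of $n\ge7$ points, no three collinear, when $n$ is not divisible by 3. This is the planar counterpart of an odd sample size.

Centerpoints exist by a theorem of Rado (1946), which Theorem 2.1 recovers for planar measures satisfying (1). The set of points of greatest halfspace depth [Donoho and Gasko (1992)] is also projectively equivariant, but for a sample it is often a polygon. Theorem 2.3 selects a single centerpoint.

It is natural to conjecture that $M$ is star unimodal for every $H$ whenever $\theta\ge d+1$. We have proved this for $d=1$, for $d=2$ with $\theta=3$, and for symmetric $H$. For general planar $H$ and $\theta>3$ we have only the weaker Corollary 2.1. The obstacle is that the gradient then depends on the distances from $x$ to the mass of $H$, and not only on the directions.
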